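# Adversarial Critic without Self-Play: Two Rounds Suffice for Offline Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

SPAC (Ji et al., 2024) aligns a language model from $n$ offline comparisons by repeatedly generating responses and training against them. We ask what these generations contribute, and show that in the worst case they do harm. On instances with constant single-policy concentrability, $T$ rounds of SPAC leave suboptimality $\Omega(1/(T+\log n))$, however the rounds are tuned. Deleting the self-play term improves this to $\widetilde O(n^{-1/4}T^{-1/2})$ for $T$ up to about $\sqrt n$, which is tight for the resulting iteration. We then change the reference used in the second round and obtain $\widetilde O(n^{-1/2})$ in **two rounds**. The two-round method generates nothing, returns one model, allows nonconvex reward classes, and never uses the probabilities of the data policy. It requires coverage of near-optimal responses. When the data come from the initial model, a bounded density ratio for one optimal policy suffices.

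## 1 Introduction

A preference dataset contains few of the responses that a language model can produce. A reward fitted to it may overvalue the others, and policy optimization will then seek them out. Pessimistic algorithms guard against this, but they can be expensive to run.

Ji et al. (2024) proposed Self-Play with Adversarial Critic (SPAC) as a scalable form of pessimism. Each round generates a response to every training prompt and minimizes a DPO-style loss that penalizes those responses. Their bound is of order $n^{-1/2}+T^{-1/2}$. It reaches the statistical rate after about $n$ rounds and $n^2$ generations, whereas their experiments use three rounds.

We ask whether SPAC needs self-play. In expectation, the self-play term is a negative multiple of the KL divergence from the current policy to the next one. Its gradient vanishes at the start of every round, and it rewards moving away from the current policy. This suggests that the pessimism comes from the rest of the loss.

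Our contributions are the following.

(i) We delete the self-play term and call the result the Generation-Free Adversarial Critic (GFAC). Under the assumptions of Ji et al., it reaches the rate $n^{-1/2}$ in $O(\sqrt n)$ rounds. If the KL-regularized optimal policies are covered, it is consistent for every fixed number of rounds (Theorem 1).

(ii) Our main result is that two rounds attain $\widetilde O(n^{-1/2})$ if the first model's log-probability ratios are compressed logarithmically before they serve as a reference (Theorem 2). We call this method GFAC-2.

(iii) We prove lower bounds that separate the three methods (Theorem 3). The bound for SPAC includes the smoothed loss used in its experiments.

The table gives worst-case rates on one common class of problems: those satisfying Assumption 2(B) below with $\gamma=2R$ and constant $B,K,R$.

| Method | Generations | Suboptimality after $T$ rounds |
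|---|---|---|
| SPAC, any schedule | $nT$ | $\Omega(1/(T+\log n))$ |
| GFAC, best schedule, $T$ up to about $\sqrt n$ | $0$ | $\widetilde\Theta(n^{-1/4}T^{-1/2})$ |
| GFAC-2, $T=2$ | $0$ | $\widetilde O(n^{-1/2})$ |

### Related Work

**LLM alignment.** One round of GFAC minimizes the sum of a DPO loss and a supervised fine-tuning (SFT) loss. Liu et al. (2024) and Cen et al. (2024) derived this objective as a form of pessimism. The general guarantee of Liu et al. passes through a minimax theorem, which needs convexity conditions on the reward class. Cao et al. (2026) develop a related interpretation for off-policy policy gradient. Moving references (Gorbatovski et al., 2024) and iterated DPO with an SFT term (Pang et al., 2024) have been used empirically.

**Self-play.** SPAC combines the self-generated negatives of SPIN (Chen et al., 2024) with adversarial critics from offline RL (Xie et al., 2021; Cheng et al., 2022). Li et al. (2026) analyze self-play fine-tuning as adversarial imitation.

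**Offline preference-based RL.** Zhan et al. (2024) handle general reward classes by solving a max-min problem over a confidence set. The $\chi$PO method of Huang et al. (2024) attains $n^{-1/2}$ in one round for nonconvex classes, assuming that the data are drawn from the known reference model. Huang et al. also show that DPO with an SFT term can fail to match a covered comparator without convexity. Barla et al. (2026) remove knowledge of the data policy in the tabular case. They leave open general function classes and the output of a single parametric model.

We address both points for the goal of unregularized optimality. To our knowledge, Theorem 2 is the first $\widetilde O(n^{-1/2})$ guarantee under partial coverage that uses a constant number of DPO-style trainings, a nonconvex class and an unknown data policy.

**Notation.** At a prompt $x$, write $\langle p,f\rangle=\sum_y p(y|x)f(x,y)$. Inner products and KL divergences are functions of $x$. The symbols $\mathbb E$ and $\widehat{\mathbb E}$ average them over the prompt distribution and over the training prompts. We write $\sigma$ for the sigmoid, $[z]_+=\max(z,0)$, and $\lesssim$ for inequality up to an absolute constant.

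## 2 Preliminaries

**Offline RL.** Prompts have law $\rho$, the response set is finite, and $r^\star$ is the unknown reward. Put
$$\Delta(x,y)=\max_{y'}r^\star(x,y')-r^\star(x,y),\qquad \mathrm{SubOpt}(\pi)=\mathbb E\langle\pi,\Delta\rangle .$$

**Offline preference optimization.** We observe $n\ge2$ independent triples $(x_i,y_i^w,y_i^l)$. The two responses are drawn independently from $\pi_{\rm ref}(\cdot|x_i)$ and ordered by the Bradley–Terry model with reward $r^\star$. The learner starts from a policy $\pi_{\rm init}$ and does not know $\pi_{\rm ref}$. For $f$ in a reward class $\mathcal F$, let
$$\mathcal E(f)=-\frac1n\sum_i\log\sigma\big(f(x_i,y_i^w)-f(x_i,y_i^l)\big),\qquad \bar f_i=\frac{f(x_i,y_i^w)+f(x_i,y_i^l)}2 .$$

A *reference* $\nu$ assigns nonnegative weights to responses and need not be normalized. Its soft value and its tilt at temperature $\eta>0$ are
$$V_{\nu,\eta}f=\eta\log\langle\nu,e^{f/\eta}\rangle,\qquad \nu[f,\eta]=\nu\, e^{(f-V_{\nu,\eta}f)/\eta}.$$
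For $\pi=\nu[f,\eta]$, the expression $\eta\log(\pi/\nu)$ always means $f-V_{\nu,\eta}f$, including where $\nu$ vanishes. The KL-regularized optimal policy is $\pi^\star_\beta=\pi_{\rm init}[r^\star,\beta]$.

**SPAC.** Start from $\pi_0=\pi_{\rm init}$. Round $t$ draws $y_i\sim\pi_{t-1}(\cdot|x_i)$ and sets
$$f_t\in\arg\min_{f\in\mathcal F}\ \frac1n\sum_i\phi\big(f(x_i,y_i)-\bar f_i\big)+\lambda_t\mathcal E(f),\qquad \pi_t=\pi_{t-1}[f_t,\eta_t]. \tag{1}$$
Ji et al. analyze $\phi(z)=z$ and experiment with $\phi(z)=\log(1+e^z)$. They also allow the value of the chosen or the rejected response as the baseline in place of $\bar f_i$. Their direct implementation is equivalent to (1) when each round searches over the tilts of its reference by $\mathcal F$. We use this model of a training round throughout.

## 3 Generation-Free Adversarial Critic (GFAC)

Let $\mathsf{Fit}(\nu,\eta)$ return any minimizer over $\pi\in\{\nu[f,\eta]:f\in\mathcal F\}$ of
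$$-\frac{\eta}{2n}\sum_i\Big(\log\frac{\pi}{\nu}(y_i^w|x_i)+\log\frac{\pi}{\nu}(y_i^l|x_i)\Big)-\frac\lambda n\sum_i\log\sigma\Big(\eta\log\frac{\pi}{\nu}(y_i^w|x_i)-\eta\log\frac{\pi}{\nu}(y_i^l|x_i)\Big).$$
This is the unsmoothed SPAC loss with the term $\frac\eta n\sum_i\log\frac\pi\nu(y_i|x_i)$ deleted. In terms of $f$, it equals
$$\widehat{\mathbb E}\,V_{\nu,\eta}f-\frac1n\sum_i\bar f_i+\lambda\mathcal E(f). \tag{2}$$

Comparing (1) and (2) shows what self-play does. The critic in (2) pays for the soft value, which reflects the responses that the *next* policy will produce. A normalized language model supplies this term automatically. Self-play cancels it and substitutes the value of the *current* policy. The critic in (1) can therefore overvalue a rarely generated response at no cost.

> **Algorithm 1 (GFAC).** Input: $T,\beta,\lambda$.
> 1. Set $\pi_1=\mathsf{Fit}(\pi_{\rm init},\beta)$.
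> 2. For $t=2,\dots,T$, set $\pi_t=\mathsf{Fit}(\pi_{t-1},2R)$, where $R$ bounds the rewards.
> 3. Return the uniform mixture $\widehat\pi$ of $\pi_1,\dots,\pi_T$.

A small $\beta$ resolves small reward differences. It also magnifies errors: on a few prompts, $\pi_1$ may give the best responses exponentially small probability, and recovery then takes many rounds. Our second algorithm makes this penalty polynomial.

> **Algorithm 2 (GFAC-2).** Input: $\beta,\eta,\lambda$ and an exponent $D\ge1$.
> 1. Set $\pi_1=\mathsf{Fit}(\pi_{\rm init},\beta)$.
> 2. Set $s=1+\big[\log(\pi_{\rm init}/\pi_1)\big]_+$ and $\nu=\pi_{\rm init}\,s^{-D}$.
> 3. Return $\widehat\pi=\mathsf{Fit}(\nu,\eta)$.

The reference $\nu$ is never normalized or sampled. The second loss needs it only at the $2n$ training responses, where it is computed from two stored log-probabilities.

## 4 Theoretical Guarantees of GFAC

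**Assumption 1 (Realizability).** The class $\mathcal F$ is finite and contains $r^\star$, and $\|f\|_\infty\le R$ for all $f\in\mathcal F$.

Let $\|g\|^2$ be the mean of $(g(x,y)-g(x,y'))^2$ for $x\sim\rho$ and independent $y,y'\sim\pi_{\rm ref}(\cdot|x)$. The coverage coefficient $\mathfrak C(p)$ of a policy $p$ is the least constant such that
$$\big|\mathbb E\langle p-\pi_{\rm ref},f-r^\star\rangle\big|\le\mathfrak C(p)\,\|f-r^\star\|\quad\text{for all }f\in\mathcal F .$$
Ji et al. assume $\mathfrak C(\pi^\star)<\infty$ for an optimal policy $\pi^\star$. Since $\|g\|^2=2\,\mathbb E\,\mathrm{Var}_{\pi_{\rm ref}}(g)$, Cauchy–Schwarz gives
$$\mathfrak C(p)^2\le\tfrac12\,\mathbb E\,\chi^2(p\,\|\,\pi_{\rm ref}). \tag{3}$$

Given a coverage bound $C>0$ and $\delta\in(0,1)$, both theorems use
$$L=\log\frac{8|\mathcal F|}\delta,\qquad\kappa=\frac1{\sigma'(2R)},\qquad\lambda=C\sqrt{\frac{\kappa n}L},\qquad\varepsilon=8\big(C\sqrt\kappa+R\big)\sqrt{\frac Ln}.$$
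Let $\alpha(x)$ be the probability that $\pi_{\rm init}$ gives an optimal response to $x$. Wherever $K$ appears, it is a number with $K\ge1$ and $\alpha(x)\ge e^{-K}$ for all $x$.

**Theorem 1 (Deleting self-play).** *Suppose Assumption 1 holds and $T\le\sqrt{n/L}$. Each of the following holds for Algorithm 1 with probability at least $1-\delta$.*

*(a) If $\pi^\star$ is optimal, $\mathfrak C(\pi^\star)\le C$ and $\beta=2R$, then*
$$\mathrm{SubOpt}(\widehat\pi)\lesssim\varepsilon+\frac RT\,\widehat{\mathbb E}\,\mathrm{KL}(\pi^\star\|\pi_{\rm init}).$$

*(b) If $\beta=\sqrt{R\varepsilon/(KT)}$ and $\mathfrak C(\pi_\beta^\star)\le C$, then*
$$\mathrm{SubOpt}(\widehat\pi)\lesssim\varepsilon+\sqrt{RK\varepsilon/T}.$$

Proposition 4 will show that the hypothesis of (a) cannot support a bounded number of rounds. We therefore ask the data to cover near-optimal responses, in either of two senses. Fix $\gamma\in(0,2R]$ and let $G_x=\{y:\Delta(x,y)\le\gamma\}$.

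**Assumption 2 (Coverage).** One of the following holds.

- **(A)** Every policy $p$ supported on the sets $G_x$ has $\mathfrak C(p)\le C$.
- **(B)** For all $x$ and all $y\in G_x$, we have $\pi_{\rm init}(y|x)\le B\,\alpha(x)\,\pi_{\rm ref}(y|x)$.

Neither condition restricts responses outside $G_x$. The initial model may put almost all its mass on bad responses that the data policy never produces. If $\pi_{\rm init}=\pi_{\rm ref}$, then the usual single-policy condition $\|\pi^\star/\pi_{\rm ref}\|_\infty\le B$ gives $\alpha\ge1/B$. It therefore implies (B) with $\gamma=2R$, and one may take $K=\max(1,\log B)$.

**Theorem 2 (Two rounds suffice).** *Suppose Assumptions 1 and 2 hold. In case (A), take $D=K$. In case (B), take $D=1$ and $C=\sqrt{2BK}$. Run Algorithm 2 with*
$$\beta=\varepsilon,\qquad\eta=\frac{\gamma}{K+(D+1)\log n}.$$
*Then, with probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\widehat\pi)\lesssim\begin{cases}\dfrac{RK\log n}{\gamma}\,\varepsilon&\text{in case (A)},\\[3mm]\Big(BK+\dfrac{R(K+\log n)}{\gamma}\Big)\varepsilon&\text{in case (B)}.\end{cases}$$

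The dependence on $n$ is optimal up to the logarithm, since $n$ comparisons cannot reliably order two responses whose rewards differ by $n^{-1/2}$. We do not claim optimality in the other parameters. When $\pi_{\rm init}=\pi_{\rm ref}$, $\chi$PO scales as $\sqrt B$, while our bound scales as $B^{3/2}$ up to logarithms.

**Proof sketch.** For any covered policy $p$, one round at temperature $\eta$ satisfies, on average over prompts,
$$\mathrm{KL}\big(p\,\|\,\mathsf{Fit}(\nu,\eta)\big)\le\mathrm{KL}\big(p\,\|\,\nu[r^\star,\eta]\big)+\varepsilon/\eta .$$
This compares the minimizer only with $r^\star$, so it needs no convexity. Telescoping gives Theorem 1.

A single round has bias of order $\eta$ and error of order $\varepsilon/\eta$, which balance at $\sqrt\varepsilon$. Algorithm 2 removes them in separate rounds. The first round, at temperature $\varepsilon$, gives optimal responses a score $s$ of mean $O(K)$. Weighting by $s^{-D}$ then suppresses mediocre responses. Because $1\le s\le n$, a tilt by $r^\star$ at temperature of order $1/\log n$ removes every bad response, however highly the first round rated it. The resulting policy is essentially covered, so the second round learns it with error of order $\varepsilon\log n$.

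**Connections to other alignment methods.** Passing from (1) to (2) parallels passing from mirror descent to the Bregman proximal point method (Chen and Teboulle, 1993). The $1/T$ term in Theorem 1(a) uses the small-loss analysis of exponential weights (Freund and Schapire, 1997), and we do not attribute it to the removal of self-play. Replacing exponential reweighting by a heavier-tailed rule is central to $\chi$PO. Here the heavy tail keeps the first model's mistakes within reach of one more round.

## 5 Comparison with Self-Play

Call an instance *regular* if it satisfies Assumption 1 with $R=1$ and $|\mathcal F|\le2T+5$, and Assumption 2(B) with $\gamma=2$, $B=3$ and $K=2$. On such an instance $\pi^\star_\beta\le\pi_{\rm init}/\alpha\le3\pi_{\rm ref}$ for every $\beta$. Thus Theorems 1(b) and 2 both apply.

**Theorem 3 (Lower bounds).** *There are absolute constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$.*

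*(a) For every $T$ there is a regular instance on which, with probability at least $1/10$, every mixture of the SPAC iterates $\pi_0,\dots,\pi_T$ has suboptimality at least*
$$\frac{c}{T+\log n}.$$
*This holds for either $\phi$, for any of the three baselines, and for any $\eta_t>0$ and $\lambda_t\ge0$, even if chosen adaptively. The instance also satisfies Assumption 2(A) with $\gamma=1/4$ and $C=1$.*

*(b) Let $T\le\sqrt n$. Fix any $\eta_t>0$ and $\lambda_t\ge0$, and iterate $\pi_t=\mathsf{Fit}(\pi_{t-1},\eta_t)$ with weight $\lambda_t$ from $\pi_0=\pi_{\rm init}$. There is a regular instance on which, with probability at least $1/10$, every mixture of $\pi_0,\dots,\pi_T$ has suboptimality at least*
$$\frac{c\,n^{-1/4}}{\sqrt{T\log n}}.$$

Both plain iterations therefore need $\widetilde\Omega(\sqrt n)$ rounds to match two rounds of Algorithm 2. Taking $T=1$ in (b) shows that one round from $\pi_{\rm init}$ is not enough.

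The next statement explains why Theorem 2 assumes more than $\mathfrak C(\pi^\star)<\infty$.

**Proposition 4.** *Suppose a deterministic method accesses $\mathcal F$ only through $T$ calls, each returning some minimizer of an objective of its choice. There are an instance with $R=1$, $|\mathcal F|=T+1$ and $\mathfrak C(\pi^\star)=0$, and valid answers to the calls, for which its suboptimality is at least $1/(2T+2)$.*

## 6 Conclusion

The pessimism in SPAC survives the removal of self-play, because the normalization of the language model already acts as an adversarial critic. With a compressed reference, two rounds on the fixed dataset reach the statistical rate, where SPAC can need $\widetilde\Omega(\sqrt n)$ rounds. Our guarantees compare with an optimal policy and assume exact minimization over the tilts of each reference. We have not tested the methods on language models.

# Appendix

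## A Supporting Lemmas

These three facts are standard. The second follows the likelihood argument of Zhang (2006).

**Lemma 5.** *Let $\bar X$ be the average of $n$ i.i.d. variables in $[0,2R]$ with mean $\mu$. Each of the bounds $\mu\le2\bar X+4R\ell/n$ and $\bar X\le2\mu+2R\ell/n$ holds with probability at least $1-e^{-\ell}$.*

*Proof.* On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. Apply Markov's inequality to $\exp(\mp n\bar X/(2R))$. ∎

**Lemma 6.** *With probability at least $1-\delta/4$, every $f\in\mathcal F$ satisfies*
$$\mathcal E(f)-\mathcal E(r^\star)\ge\frac{\|f-r^\star\|^2}{6\kappa}-\frac{2L}n .$$

*Proof.* Let $\psi(z)=\arcsin\sqrt{\sigma(z)}$. On $[-2R,2R]$ we have $\psi'=\frac12\sqrt{\sigma'}\ge1/(2\sqrt\kappa)$. Since $\cos u\le1-u^2/3$ for $|u|\le\pi/2$, all $a,b\in[-2R,2R]$ satisfy
$$\sqrt{\sigma(a)\sigma(b)}+\sqrt{\sigma(-a)\sigma(-b)}=\cos\big(\psi(a)-\psi(b)\big)\le1-\frac{(a-b)^2}{12\kappa}.$$
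By independence, $\exp\big(-\frac n2(\mathcal E(f)-\mathcal E(r^\star))\big)$ has expectation at most $\exp\big(-n\|f-r^\star\|^2/(12\kappa)\big)$. Apply Markov's inequality and a union bound. ∎

**Lemma 7.** *For policies $p\ll\pi$, at every prompt,*
$$2R\,\mathrm{KL}\big(p\,\|\,\pi[r^\star,2R]\big)\le2R\,\mathrm{KL}(p\|\pi)+\langle p,\Delta\rangle-\tfrac12\langle\pi,\Delta\rangle .$$
*In particular, $\mathrm{SubOpt}(\pi)\le2\,\mathrm{SubOpt}(p)+4R\,\mathbb E\,\mathrm{KL}(p\|\pi)$.*

*Proof.* The left side equals $2R\,\mathrm{KL}(p\|\pi)+\langle p,\Delta\rangle+2R\log\langle\pi,e^{-\Delta/(2R)}\rangle$. Use $\log z\le z-1$ and $e^{-u}\le1-u/2$. The second claim follows because the left side is nonnegative. ∎

## B Proofs of Theorems 1 and 2

Both proofs use the following lemma, which is proved in Section B.3.

**Lemma 8 (One round).** *Write $\mathsf{Fit}(\nu,\eta)=\nu[\hat f,\eta]$. For $p\ll\nu$ with $\mathfrak C(p)\le C$, consider the inequality*
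$$\eta\,\mathsf E\Big[\mathrm{KL}\big(p\,\|\,\nu[\hat f,\eta]\big)-\mathrm{KL}\big(p\,\|\,\nu[r^\star,\eta]\big)\Big]+C\|\hat f-r^\star\|\le\varepsilon. \tag{4}$$

*(i) Fix $p$. With probability at least $1-\delta/2$, (4) holds with $\mathsf E=\widehat{\mathbb E}$ for all $(\nu,\eta)$.*

*(ii) Fix at most $2|\mathcal F|$ pairs $(\nu,\eta)$. With probability at least $1-\delta/2$, (4) holds with $\mathsf E=\mathbb E$ for all these pairs and all such $p$.*

Let $\pi^\circ$ be $\pi_{\rm init}$ conditioned on the optimal responses. Then $\mathrm{KL}(\pi^\circ\|\pi_{\rm init})=\log(1/\alpha)\le K$. Tilting by $r^\star$ cannot lower the probability of an optimal response. Hence every optimal policy $\pi^\star$ satisfies
$$\mathrm{KL}(\pi^\star\|\pi^\star_\beta)\le\mathrm{KL}(\pi^\star\|\pi_{\rm init}). \tag{5}$$

### B.1 Proof of Theorem 1

Let $p=\pi^\star$ in case (a) and $p=\pi_\beta^\star$ in case (b). We may assume $p\ll\pi_{\rm init}$ on the training prompts, since otherwise the bound is infinite. For the analysis, run one more round to define $\pi_{T+1}$. Put $k_t=\widehat{\mathbb E}\,\mathrm{KL}(p\|\pi_t)$. Lemma 8(i) gives
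$$k_1\le\widehat{\mathbb E}\,\mathrm{KL}(p\|\pi_\beta^\star)+\varepsilon/\beta .$$
Together with Lemma 7, it also gives, for $1\le t\le T$,
$$2Rk_{t+1}\le2Rk_t+\widehat{\mathbb E}\langle p,\Delta\rangle-\tfrac12\widehat{\mathbb E}\langle\pi_t,\Delta\rangle+\varepsilon .$$
Summing and using $k_{T+1}\ge0$, we obtain
$$\widehat{\mathbb E}\langle\widehat\pi,\Delta\rangle\le2\,\widehat{\mathbb E}\langle p,\Delta\rangle+2\varepsilon+4Rk_1/T .$$

The policy $\widehat\pi$ is determined by a sequence in $\mathcal F^T$. Apply the first bound of Lemma 5 to all these policies, with total failure probability $\delta/4$. Apply the second to $p$, with failure probability $\delta/4$. The additive cost is $O(RTL/n)$, which is $O(\varepsilon)$ because $T\le\sqrt{n/L}$. Therefore
$$\mathrm{SubOpt}(\widehat\pi)\lesssim\mathrm{SubOpt}(p)+\varepsilon+\frac RT\Big(\widehat{\mathbb E}\,\mathrm{KL}(p\|\pi_\beta^\star)+\frac\varepsilon\beta\Big).$$

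Part (a) follows from (5). In part (b) the KL term is zero. Moreover $\pi^\star_\beta$ minimizes $\langle\pi,\Delta\rangle+\beta\,\mathrm{KL}(\pi\|\pi_{\rm init})$, so comparison with $\pi^\circ$ gives $\mathrm{SubOpt}(\pi_\beta^\star)\le\beta K$. Substituting $\beta$ finishes the proof. ∎

### B.2 Proof of Theorem 2

Write $\pi_1=\pi_{\rm init}[f_1,\varepsilon]$. The second reference is determined by $f_1$, so at most $|\mathcal F|+1$ pairs of a reference and a temperature can occur. We work on the event of Lemma 8(ii) for these pairs. All policies below are supported within the support of $\pi_{\rm init}$. Put
$$a=\varepsilon\log(\pi_{\rm init}/\pi_1)=V_{\pi_{\rm init},\varepsilon}f_1-f_1,\qquad s=1+[a]_+/\varepsilon,\qquad m=\langle\pi^\circ,s\rangle .$$
Since $a\le2R$ and $\varepsilon\ge8R/\sqrt n$, we have $1\le s\le n$. Let $M=\sup_x\pi_{\rm init}(G_x|x)/\alpha(x)\ge1$. In case (A), $M^{1/D}\le e$. In case (B), summing the assumption over $G_x$ gives $M^{1/D}=M\le B$.

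**Step 1: the first round.** We have $\mathfrak C(\pi^\circ)\le C$. This is assumed in case (A), and follows from (3) and $\pi^\circ\le B\pi_{\rm ref}$ in case (B). By (4) and (5),
$$\mathbb E\,\mathrm{KL}(\pi^\circ\|\pi_1)\le K+1,\qquad C\|f_1-r^\star\|\le(K+1)\varepsilon. \tag{6}$$
On the support of $\pi^\circ$ we have $\pi_{\rm init}\le\pi^\circ$. Using also $[\log z]_+\le z$,
$$m\le1+\Big\langle\pi^\circ,\Big[\log\frac{\pi^\circ}{\pi_1}\Big]_+\Big\rangle=1+\mathrm{KL}(\pi^\circ\|\pi_1)+\Big\langle\pi^\circ,\Big[\log\frac{\pi_1}{\pi^\circ}\Big]_+\Big\rangle\le2+\mathrm{KL}(\pi^\circ\|\pi_1).$$
Hence
$$\mathbb E\,m\le K+3\le4K. \tag{7}$$

**Step 2: a comparator for the second round.** Let $p$ be $\nu[r^\star,\eta]$ conditioned on $G_x$. That is,
$$p=\frac{\pi_{\rm init}\,s^{-D}e^{-\Delta/\eta}\,\mathbf 1_{G_x}}{Z},\qquad Z=\sum_{y\in G_x}\pi_{\rm init}\,s^{-D}e^{-\Delta/\eta}.$$
Keeping only the optimal responses and applying Jensen's inequality gives
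$$Z\ge\alpha\,\langle\pi^\circ,s^{-D}\rangle\ge\alpha\,m^{-D}\ge e^{-K}n^{-D}. \tag{8}$$
The corresponding sum outside $G_x$ is at most $e^{-\gamma/\eta}=e^{-K}n^{-D-1}\le Z/n$. Thus, at every prompt,
$$\mathrm{KL}\big(p\,\|\,\nu[r^\star,\eta]\big)\le\log(1+1/n)\le1/n. \tag{9}$$

**Step 3: the comparator is covered.** In case (A), $\mathfrak C(p)\le C$ by assumption. In case (B), $D=1$, and (8) gives
$$p\le m\,\pi_{\rm init}\mathbf 1_{G_x}/\alpha\le Bm\,\pi_{\rm ref}.$$
So $\chi^2(p\|\pi_{\rm ref})\le Bm$. By (3) and (7), $\mathfrak C(p)^2\le2BK=C^2$.

**Step 4: the comparator is nearly optimal.** By (8),
$$\langle p,s^D\rangle\le\pi_{\rm init}(G_x|x)/Z\le Mm^D .$$
Since $D\ge1$, Jensen's inequality gives $\langle p,a\rangle\le\varepsilon\langle p,s\rangle\le\varepsilon M^{1/D}m$. Also,
$$-\langle\pi^\circ,a\rangle=\varepsilon\big(\mathrm{KL}(\pi^\circ\|\pi_{\rm init})-\mathrm{KL}(\pi^\circ\|\pi_1)\big)\le\varepsilon K .$$
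Both $p$ and $\pi^\circ$ are covered, and $a+f_1$ does not depend on the response. Using (6) and (7),
$$\begin{aligned}\mathrm{SubOpt}(p)=\mathbb E\langle\pi^\circ-p,r^\star\rangle&\le\mathbb E\langle p-\pi^\circ,a\rangle+2C\|f_1-r^\star\|\\&\le\big(4KM^{1/D}+K+2(K+1)\big)\varepsilon\le9KM^{1/D}\varepsilon .\end{aligned}$$

**Step 5: the second round.** Lemma 8(ii) holds for all covered comparators simultaneously, so it applies to the data-dependent $p$. With (9), it gives $\mathbb E\,\mathrm{KL}(p\|\widehat\pi)\le1/n+\varepsilon/\eta$. Lemma 7 now yields
$$\mathrm{SubOpt}(\widehat\pi)\le18KM^{1/D}\varepsilon+\frac{4R}n+\frac{4R}{\gamma}\big(K+(D+1)\log n\big)\varepsilon .$$
Since $4R/n\le\varepsilon$ and $\gamma\le2R$, both bounds follow. ∎

### B.3 Proof of Lemma 8

Write $V=V_{\nu,\eta}$ and $g=\hat f-r^\star$. By the definition of a tilt,
$$\eta\Big[\mathrm{KL}\big(p\,\|\,\nu[\hat f,\eta]\big)-\mathrm{KL}\big(p\,\|\,\nu[r^\star,\eta]\big)\Big]=V\hat f-Vr^\star-\langle p,g\rangle. \tag{10}$$
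Since $\hat f$ minimizes (2),
$$\widehat{\mathbb E}[V\hat f-Vr^\star]\le\frac1n\sum_i\bar g_i-\lambda\big(\mathcal E(\hat f)-\mathcal E(r^\star)\big). \tag{11}$$

For a fixed $f$ and $g=f-r^\star$, the variable $\bar g_i$ does not depend on the preference label and has mean $\mathbb E\langle\pi_{\rm ref},g\rangle$. For (i), apply Hoeffding's inequality to $\bar g_i-\langle p,g\rangle(x_i)$ for each $f$. For (ii), apply it to $\bar g_i-(Vf-Vr^\star)(x_i)$ for each $f$ and each listed pair. In either case there are at most $2|\mathcal F|^2$ averages of variables in $[-4R,4R]$. With probability at least $1-\delta/4$, none exceeds its mean by more than $8R\sqrt{L/n}$.

Combining this with (11) shows, in either case, that the $\mathsf E$-average of (10) is at most
$$\mathbb E\langle\pi_{\rm ref}-p,g\rangle-\lambda\big(\mathcal E(\hat f)-\mathcal E(r^\star)\big)+8R\sqrt{L/n}.$$
By coverage and Lemma 6, the left side of (4) is therefore at most
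$$2C\|g\|-\frac{\lambda\|g\|^2}{6\kappa}+\frac{2\lambda L}n+8R\sqrt{\frac Ln}\ \le\ \frac{6\kappa C^2}\lambda+\frac{2\lambda L}n+8R\sqrt{\frac Ln}=\varepsilon .\qquad∎$$

## C Proofs of the Lower Bounds

Suboptimality is linear in the policy, so for Theorem 3 it suffices to bound every iterate. The unused-coordinate and resisting-oracle arguments below follow the method of Nemirovski and Yudin (1983).

### C.1 The common construction

There are two equally likely prompts.

- At $x_0$, the data policy is uniform on two responses $u,v$, and $\pi_{\rm init}(u|x_0)=1$. Each $f\in\mathcal F$ has $f(v)=0$ and $f(u)=-\theta_f$, where $0\le\theta_f\le n^{-1/2}$ and $\theta_{r^\star}=0$.
- At $x_1$, we have $\pi_{\rm init}=\pi_{\rm ref}$. A set $H$ has total probability $n^{-2}$, and two responses $y^\star,y^-$ share the rest equally. Every $f$ has $f(y^\star)=0$ and $f(y^-)=-d$, where $d\in(0,1/4]$. On $H$ we will have $r^\star\le0$.

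Responses not listed at a prompt have probability zero and value $-1$ there. Since $\alpha\ge1/3$, Assumption 2(B) holds with $\gamma=2$, $B=3$ and $K=2$.

Let $N$ be the number of comparisons between $u$ and $v$, and let $W$ be the number won by $v$. Let $\mathcal G$ be the event that:

- no training response lies in $H$;
- at least $n/4$ of the $2n$ training responses equal $v$, and some pair is $(v,v)$;
- $W\ge N/2+\sqrt n/4$.

The first two conditions hold with probability tending to one. Since $N/n\to1/4$ in probability, the probability of the third tends to the standard normal tail at $1$, which exceeds $0.158$. Hence $\Pr(\mathcal G)\ge0.15$ for $n\ge n_0$. We condition on a dataset in $\mathcal G$.

The likelihood term depends on $f$ only through $\theta_f$. Its derivative in $\theta\in[0,n^{-1/2}]$ is
$$\frac{N\sigma(\theta)-W}{n}\le\frac{N/2+N\theta/4-W}{n}\le0 .$$
Every iterate plays $u$ at $x_0$. The contribution of $x_0$ to the first two terms of (2) is thus $-\theta_f$ times the fraction of training responses equal to $v$. For every $\lambda\ge0$, we obtain two facts.

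**(F1)** Increasing $\theta_f$ by $\theta'$ lowers (2) by at least $\theta'/8$.

**(F2)** In every version of (1), the contribution of $x_0$ is strictly smaller for $\theta_f>0$ than for $\theta_f=0$. Indeed, $\phi$ is strictly increasing, its arguments at $x_0$ are nonpositive, and the pair $(v,v)$ gives a negative argument.

Finally, put $A_t=\sum_{k\le t}1/\eta_k$. Whichever functions are selected, $\pi_t(y^-|x_1)/\pi_t(y^\star|x_1)=e^{-dA_t}$.

### C.2 Proof of Theorem 3(a)

Let $J=2T+4$ and $H=\{0,1\}^J$. Under $\pi_{\rm init}$ conditioned on $H$, the coordinates are independent Bernoulli$(1/26)$ variables. Let $\mathcal F=\{r^\star,h_1,\dots,h_J\}$, where for $z\in H$
$$r^\star(z)=-\tfrac12,\qquad h_j(z)=2z_j-1 .$$
Set $\theta_{h_j}=n^{-1/2}$ and $d=1/\log(n^2\,26^J)$. The responses with gap at most $1/4$ are $u,v,y^\star,y^-$. Each has data probability at least $1/3$ at its prompt, so (3) gives Assumption 2(A) with $C=1$.

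We show that $r^\star$ is unlikely ever to be selected. Fix a round and condition on the past. Call $j$ *unused* if $h_j$ has not yet been selected. There are at least $T+4$ unused indices. The current policy has not tilted their coordinates. Conditional on which generations fall in $H$, these coordinates are therefore independent Bernoulli$(1/26)$ variables, across both generations and indices.

Suppose $k$ generations fall in $H$, and $k_j$ of them have $z_j=1$. Both choices of $\phi$ have slope in $[1/4,1]$ on $[-1,2]$. Replacing $r^\star$ by $h_j$ thus changes the contribution of $x_1$ to (1) by at most
$$\frac1n\Big(\frac32k_j-\frac18(k-k_j)\Big).$$
This is nonpositive when $k_j\le k/13$. By Markov's inequality, that event has probability at least $1/2$, independently for each unused $j$. If it occurs for some $j$, then (F2) shows that $r^\star$ is not a minimizer. Hence $r^\star$ is never selected, except with conditional probability at most $T2^{-T-4}\le1/32$.

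On the remaining event, every selected function has value $1$ at the all-ones response $\mathbf 1\in H$. So
$$\frac{\pi_t(\mathbf 1|x_1)}{\pi_t(y^\star|x_1)}\ge n^{-2}\,26^{-J}e^{A_t}=e^{A_t-1/d}.$$
If $A_t\ge1/d$, this ratio is at least $1$. Otherwise $\pi_t(y^-|x_1)\ge\pi_t(y^\star|x_1)/e$. In both cases $\pi_t(y^\star|x_1)<3/4$. Every other response at $x_1$ has gap at least $d$, so
$$\mathrm{SubOpt}(\pi_t)\ge d/8\gtrsim1/(T+\log n)\quad\text{for all }0\le t\le T .$$
This happens with probability at least $0.15\cdot31/32>1/10$. ∎

### C.3 Proof of Theorem 3(b)

Set $d=\frac1{13}n^{-1/4}(T\log n)^{-1/2}$. Since $T\le\sqrt n$, we have $(T+1)d\le1$. Let $H=\{z_0,\dots,z_T\}$, each point having probability $q=n^{-2}/(T+1)$. For large $n$, $n^{-3}\le q\le d$.

Let $t_0$ be the first round with $A_{t_0}>1/d$, and define $h$ by $qe^{hA_{t_0}}=d$. If there is no such round, put $t_0=\infty$ and $h=0$. In both cases $0\le h\le3d\log n\le1$.

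The true reward is $-1$ at $z_0$ and $0$ elsewhere on $H$. For $1\le j\le T$ and $b\in\{0,1\}$, the class also contains $f_{j,b}$, defined by
$$f_{j,b}(z_j)=-1,\qquad f_{j,b}(z_k)=bh\quad(k\ne j),\qquad\theta_{f_{j,b}}=\frac{1+b}{2\sqrt n}.$$
Let $f_t$ be the function selected in round $t$. At $x_1$, the policy $\pi_t$ is proportional to $w_t=\pi_{\rm init}\exp\big(\sum_{k\le t}f_k/\eta_k\big)$. We always have $w_t(y^\star)\ge1/3$ and $w_t(y^\star)+w_t(y^-)\le1$.

*The true reward is never selected.* Suppose this holds before round $t\le T$. Some index $j\ge1$ has not been used, and then $w_{t-1}(z_j)=w_{t-1}(z_0)$. So $f_{j,0}$ and $r^\star$ have the same soft value at $x_1$. By (F1), $f_{j,0}$ has strictly smaller loss.

*Every round $t\le t_0$ selects $b=1$.* Extend the definition of $f_{j,b}$ to $b\in[0,1]$. The derivative in $b$ of its soft value at $x_1$ is $h$ times the tilted probability of $H\setminus\{z_j\}$. Each of these $T$ points has tilted weight at most $qe^{hA_t}\le d$, while $y^\star$ has weight at least $1/3$. Passing from $b=0$ to $b=1$ therefore raises the contribution of $x_1$ to (2) by at most
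$$3hTd\le9Td^2\log n=\frac9{169\sqrt n}.$$
By (F1), it lowers the contribution of $x_0$ by at least $1/(16\sqrt n)$, which is larger.

*Every iterate is suboptimal.* For $t<t_0$, the total weight is at most $1+(T+1)d\le2$, and $w_t(y^-)\ge1/(3e)$. Hence $\mathrm{SubOpt}(\pi_t)\ge d/(12e)$.

For $t\ge t_0$, the two claims give $w_t(z_0)\ge w_{t_0}(z_0)=d$. Every selected function attains its maximum over $H$ at $z_0$, so $z_0$ has the largest weight in $H$. Thus
$$\pi_t(z_0|x_1)\ge\frac{w_t(z_0)}{1+(T+1)w_t(z_0)}\ge\frac d{1+(T+1)d}\ge\frac d2,$$
and $\mathrm{SubOpt}(\pi_t)\ge d/4$. These bounds hold throughout $\mathcal G$. ∎

### C.4 Proof of Proposition 4

Take one prompt and responses $\{0,1,\dots,T+2\}$. Let $\pi_{\rm init}$ be uniform and let $\pi_{\rm ref}$ always return $0$, so that the dataset is deterministic. For $1\le j\le T+2$, let $h_j$ equal $-1$ on $\{0,j\}$ and $0$ elsewhere.

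Answer each call with a minimizer over all $T+2$ functions, and let $\widehat\pi$ be the output. At least two functions are never returned. One of them, say $h_k$, has $\widehat\pi(k)\le1/2$. Set $\mathcal F=\{h_j:j\ne k\}$. Every answer remains a valid minimizer over $\mathcal F$.

The policy $\pi^\star$ that always returns $k$ is optimal for every member of $\mathcal F$. All members agree at $0$ and at $k$, so $\mathfrak C(\pi^\star)=0$. The $T+1$ sets $\{0,j\}$ with $1\le j\le T+2$ and $j\ne k$ cover every response except $k$. One of them therefore has $\widehat\pi$-probability at least $1/(2T+2)$. Take $r^\star$ to be the corresponding $h_j$. ∎
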